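# Maximal fairness without a list

Claude

*Autonomous unpublished manuscript*

## Abstract

Defrance and De Bie determined which of seven fairness measures a binary classifier can satisfy together, and found twelve maximal combinations. These are maximal only relative to the seven measures. We determine the maximal combinations among *all* measures that equalise a ratio of two linear functions of the confusion matrix. These are exactly the rational measures that are preserved when groups are merged. The maximal combinations are of two kinds, given by pencils and reguli of lines, and they do not depend on the number of groups. Three of the twelve remain maximal, and the other nine can be strictly strengthened. A combination is possible as soon as every four of its measures are, and four is optimal. For the family of performance scores that contains precision, recall, accuracy and the F-scores, we give a sign test that generalises the Impossibility Theorem. We also show that a possible combination of three or more such scores can be attained on every informative data set if and only if it implies equalised odds.

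## 1 Introduction

In the dispute over the COMPAS risk tool [1], one side asked for equal error rates and the other for equally reliable predictions. Chouldechova [5] and Kleinberg et al. [13] showed that an imperfect predictor cannot in general provide both when base rates differ. This is now called the Impossibility Theorem. Defrance and De Bie [6] turned the question around and asked how much fairness can be had. Among seven common measures they found twelve combinations to which no further measure can be added, and named them *maximal fairness* notions.

The word "maximal" here depends on the list. An auditor who also compares $F_1$ scores or misclassification costs has a different list, and needs a new case analysis. It is not even clear whether any of the twelve notions is really maximal, or whether each only lacks a suitable eighth measure.

**Contributions.** We ask what maximal fairness is when no list is fixed, and answer this for the infinite class of ratio measures.

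- Theorem 1 describes all maximal combinations, for any number of groups.
- Exactly three of the twelve notions remain maximal (Proposition 3.6). They do so even against nonlinear measures such as Matthews correlation (Proposition 3.7).
- Every impossibility is witnessed by at most four measures, and four logically independent measures can be possible together (Proposition 3.5).
- For performance scores, possibility is decided by four signs (Theorem 2). Among combinations of three or more scores, only those that imply equalised odds can be attained on all informative data (Theorem 3).

The main idea is that a measure is a line in projective space. Two groups satisfy the measure when the line through their confusion matrices meets it.

## 2 Related Work

We first discuss work that treats measures as a family, and then work on combining them.

### 2.1 Families of measures

Celis et al. [4] observed that most group fairness measures are linear-fractional and used this to train fair classifiers. Closely related classes underlie the methods of [3, 11]. Flach [9] studied the level sets of performance scores as pencils of lines in ROC space. Piérard et al. [16] arranged a two-parameter family of scores in a square, the *Tile*, which we use in Section 4. Fienberg and Gilbert [8] represented $2\times2$ tables as points of a tetrahedron and described the ruled surfaces of constant association. The convexity of level sets used in Proposition 3.1 is familiar from property elicitation [14]. The line geometry that we need is classical [17].

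### 2.2 Combining measures

The closest work is [6] and its journal version [7]. Both treat seven measures and two groups. Miconi [15] adds the ratio of predicted to actual positives, and notes that it can be equalised together with precision and recall. Kim et al. [12] express the compatibility of linear constraints, at given base rates, as a linear system. They derive new incompatibilities involving calibration. Bell et al. [2] study approximate versions of the Impossibility Theorem. Smola and Smola [18] show that a finite checklist always leaves some criterion violated when the groups' distributions differ. Our question is instead whether a further criterion could still be *met*. We know of no earlier description of the possible or maximal combinations of all ratio measures.

## 3 Maximal Combinations of Ratio Measures

We write a confusion matrix as a vector $u=(TP,FN,FP,TN)\in\mathbb R^4$. Let $\Delta$ be the set of those with positive cells that sum to one. The base rate of $u$ is $TP+FN$. For $k\ge2$ groups, a *solution* of a set $S$ of measures is a $k$-tuple from $\Delta$ that satisfies every measure in $S$. The set $S$ *implies* a measure if all its solutions satisfy that measure.

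**Definition 3.1 (Possibility).** A set of measures is *possible* for $k$ groups if the following holds for all base rate vectors in some set of positive Lebesgue measure in $(0,1)^k$. There is a continuous path of solutions with these base rates, along which each of the $4k$ cells is strictly monotone.

This follows [6], which requires every cell to keep a non-trivial range. We make two conventions explicit. Cells are positive, so that all quotients are defined. Cells also vary together, and not on separate branches of the solution set.

### 3.1 The measures considered

**Definition 3.2 (Ratio measure).** Let $f,g$ be linearly independent linear forms on $\mathbb R^4$, where $g$ has non-negative coefficients. The *ratio measure* $f/g$ requires $f(u)/g(u)$ to be the same in all groups.

Table 1 lists the seven measures of [6], under the names used there, and three others.

*Table 1. Examples of ratio measures.*

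| Measure | Quotient to be equalised |
|---|---|
| Demographic parity (DP) | $(TP+FP)/(FN+TN)$ |
| Equal opportunity (EOP) | $TP/FN$ |
| False positive parity (FPP) | $FP/TN$ |
| Predictive parity (PP) | $TP/FP$ |
| Predictive equality (PE) | $FN/TN$ |
| Overall accuracy equality (OAE) | $(TP+TN)/(FN+FP)$ |
| Treatment equality (TE) | $FN/FP$ |
| Equal $F_\beta$ score | $TP/(\beta^2FN+FP)$ |
| Equal expected cost | $(a\,FN+b\,FP)/(TP+FN+FP+TN)$ |
| Miconi's measure | $(TP+FP)/(TP+FN)$ |

The class has an intrinsic description. A *rational statistic* is a quotient $P/Q$ of polynomials in the cells, with $Q\neq0$ on $\Delta$. It *survives merging* if, whenever two groups have the same value, their union has that value too. Since group sizes are arbitrary, this says that its level sets in $\Delta$ are convex.

**Proposition 3.1.** *A non-constant rational statistic survives merging if and only if equalising it is equivalent to a ratio measure.*

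*Proof.* The level sets of $f/g$ are convex, which gives one direction.

For the other, we may take $P,Q$ homogeneous of equal degree and coprime. Infinitely many values $c$ are attained at points where the gradient of $P/Q$ on $\Delta$ is non-zero. For such $c$ the level set is convex, contains a piece of surface, and has empty interior in $\Delta$. It therefore spans a three-dimensional subspace $H_c$, on which $P-cQ$ vanishes.

For $c\ne c'$, both $P$ and $Q$ vanish on $H_c\cap H_{c'}$. So this intersection misses $\Delta$ and has dimension two. Coprime forms in four variables vanish together on only finitely many two-dimensional subspaces. Fixing $c'$, we find that infinitely many of the distinct subspaces $H_c$ contain the same such subspace $M$. Since $M$ misses the open positive orthant, the separation theorem gives $M=\{f=g=0\}$ where $g$ has non-negative coefficients.

For $w\in M$, the polynomial $Q\,\partial_wP-P\,\partial_wQ$ vanishes on all these $H_c$, and hence identically. Thus $P/Q$ is invariant under translation along $M$ and under scaling. This means $P/Q=\varphi(f/g)$ for a non-constant rational function $\varphi$. On the range of $f/g$, the level sets of $\varphi$ are finite, and by convexity they are intervals. So $\varphi$ is injective there. ∎

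From now on, "measure" means ratio measure unless stated otherwise.

### 3.2 Measures as lines

We call subspaces of $\mathbb R^4$ of dimension 1, 2 and 3 *points*, *lines* and *planes*. Two lines *meet* if they share a point, and are *skew* otherwise. A *transversal* of a set of lines is a line that meets all of them.

The *axis* of the measure $f/g$ is the line $\{f=g=0\}$. For $u,v\in\mathbb R^4$ put
$$(f\wedge g)(u,v)=f(u)g(v)-f(v)g(u).$$

**Proposition 3.2.** *The axes of measures are exactly the lines that miss $\Delta$. Distinct matrices $u,v\in\Delta$ satisfy a measure if and only if the line spanned by $u$ and $v$ meets its axis.*

*Proof.* An axis misses $\Delta$ because $g>0$ there. The converse is the separation argument just used. For any independent $u,v$, the determinant $(f\wedge g)(u,v)$ vanishes exactly when $f$ and $g$ have a common non-zero root in the span of $u$ and $v$. ∎

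We identify each measure with its axis. The lines spanned by two-group solutions of $S$ are then the transversals of $S$ that meet $\Delta$.

The base rate has an axis of its own,
$$A_0=\{TP+FN=FP+TN=0\},$$
which is spanned by $d_1=(1,-1,0,0)$ and $d_0=(0,0,1,-1)$. A line is *usable* if it meets $\Delta$ and is skew to $A_0$. Equivalently, it contains two matrices of $\Delta$ with different base rates. A usable line contains at most one matrix of $\Delta$ with any given base rate.

By a *family* we mean a set of lines of one of two kinds.

- The *pencil* $(z,H)$ consists of the lines in a plane $H$ through a point $z$ of $H$, its *vertex*.
- A *regulus* is given by a basis $f_1,g_1,f_2,g_2$ of the linear forms. It consists of the lines
$$L_\theta=\{f_1=\theta g_1,\ f_2=\theta g_2\},\qquad \theta\in\mathbb R\cup\{\infty\}.$$
They are pairwise skew, and their union is the quadric $f_1g_2=f_2g_1$. The lines $M_\tau=\{f_1=\tau f_2,\ g_1=\tau g_2\}$ form the *opposite regulus*.

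We use two classical facts [17].

**(G1)** Two distinct lines that meet lie in exactly one pencil $(z,H)$. Their transversals are the lines through $z$ and the lines in $H$. Each of these meets every line of the pencil.

**(G2)** Three pairwise skew lines lie in exactly one regulus. Their transversals are the lines of the opposite regulus. Each of these meets every line of the first regulus.

**Definition 3.3 (Good family).** A family $\mathcal F$ is *good* if it contains a usable line and does not lie in a plane through $d_0$ or $d_1$. The second condition is automatic for a regulus. We write $N(\mathcal F)$ for the set of measures whose axes are transversals of $\mathcal F$.

### 3.3 Combining any number of measures

**Proposition 3.3.** *For a set $S$ of measures the following are equivalent.*

1. *$S$ is possible for some number $k\ge2$ of groups.*
2. *For some base rates $p\ne p'$, there are three two-group solutions whose first matrices differ pairwise in every cell.*
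3. *$S\subseteq N(\mathcal F)$ for some good family $\mathcal F$.*
4. *$S$ is possible for every number of groups.*

*Proof.* (1)⇒(2). A set of positive measure contains a vector whose first two base rates differ. Take three points on its path and discard the other groups.

(2)⇒(3). Let the solutions be $(u_i,v_i)$, and let $L_i$ be their spans. The $L_i$ are usable transversals of $S$. They are distinct, because the $u_i$ are distinct and have the same base rate.

If the $L_i$ are pairwise skew, their regulus $\mathcal F$ is good, and $S\subseteq N(\mathcal F)$ by (G2).

Otherwise we may assume that $L_1$ and $L_2$ meet. Let $\mathcal F=(z,H)$ be their pencil, so that $S\subseteq N(\mathcal F)$ by (G1). Since $L_1\subset H$ is skew to $A_0$, the intersection $H\cap A_0$ is a single point. That point is spanned by $u_1-u_2$, which has no zero entry. Hence $H$ contains neither $d_0$ nor $d_1$, and $\mathcal F$ is good.

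(3)⇒(4). The lines $L_\theta$ of either kind of family are given by two linear equations with coefficients affine in $\theta$. Choose the parameter so that $L_{\theta_0}$ is usable for a finite $\theta_0$. By (G1) and (G2), at most two lines of $\mathcal F$ meet $A_0$. Every other line contains a unique vector
$$u(\theta,p)\in L_\theta\quad\text{with}\quad TP+FN=p,\quad FP+TN=1-p. \tag{1}$$
By Cramer's rule, this vector is rational in $\theta$ and affine in $p$. It lies in $\Delta$ for all $(\theta,p)$ in some open rectangle $\Theta\times I$.

Suppose that its $TP$ cell is constant in $\theta$ for two values of $p$. Being affine in $p$, the cell then equals $\alpha p+\alpha'(1-p)$ for constants $\alpha,\alpha'$. So all but finitely many lines of $\mathcal F$ lie in the plane
$$TP=\alpha(TP+FN)+\alpha'(FP+TN).$$
Then $\mathcal F$ is a pencil in this plane. The plane contains $d_0$, which contradicts goodness. The same argument applies to $FP$, with $d_1$.

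Hence, apart from at most two values of $p$, all four cells of $u(\theta,p)$ are non-constant rational functions of $\theta$. Take any $p_1,\dots,p_k\in I$ outside these values. On some subinterval of $\Theta$, all $4k$ cells of $u(\theta,p_1),\dots,u(\theta,p_k)$ are strictly monotone. These matrices lie on the transversal $L_\theta$, so they form a solution.

(4)⇒(1) is immediate. ∎

We can therefore say "possible" without naming $k$. The next proposition collects three constructions.

**Proposition 3.4.**

*(a) If all axes of $S$ pass through a point $z$ outside $A_0$, then $S$ is possible.*

*(b) Suppose finitely many axes meet a usable line $L$. Then some point of $L$ lies on infinitely many axes that are skew to all of them.*

*(c) Suppose $S$ consists of at most three pairwise skew axes that meet a usable line. Then $S\subseteq N(\mathcal F)$ for a good regulus $\mathcal F$ with $|N(\mathcal F)|\ge3$.*

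*Proof.* (a) Take $u\in\Delta$ outside the plane spanned by $z$ and $A_0$. The line $L$ through $z$ and $u$ is usable. Let $H$ be spanned by $L$ and $d_0+d_1$. Then $H\cap A_0$ is spanned by $d_0+d_1$, so the pencil $(z,H)$ is good.

(b) Each given axis meets $L$ in exactly one point. Choose a form $g$ with positive coefficients that vanishes at none of these points. The plane $G=\{g=0\}$ misses $\Delta$. It meets $L$ in one point $w$, and each given axis in one point other than $w$. All but finitely many lines of $G$ through $w$ avoid the latter points.

(c) By (b), extend $S$ to three pairwise skew axes that meet the usable line. Their transversals form a regulus containing that line. ∎

### 3.4 Combining four measures

Among the seven measures of [6], every impossible combination contains an impossible triple. A dimension count in [6] also suggests that four measures can be possible only if one follows from the others. Both statements fail for ratio measures in general, and in each case by exactly one.

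**Proposition 3.5.**

*(a) A set of measures is possible if and only if each of its subsets of size at most four is possible.*

*(b) Every possible set is implied by at most four of its members.*

*In neither statement can four be replaced by three.*

*Proof.* Regard $f\wedge g$ as a linear functional on the six-dimensional space $\Lambda^2\mathbb R^4$. It vanishes on $u\wedge v$ exactly when $u,v$ satisfy the measure. So a measure is implied by any measures whose functionals span its own.

Let every subset of $S$ of size at most four be possible. We claim that the functionals of $S$ span a space of dimension at most four. Then $S$ has the same solutions as a subset of size at most four, which proves (a) and (b).

Suppose instead that five members of $S$ have independent functionals $\omega_1,\dots,\omega_5$. Their common kernel is spanned by some $\lambda_0\ne0$. For each $i$, the four measures other than the $i$th lie in some $N(\mathcal F_i)$.

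The functionals $(f_1-\tau f_2)\wedge(g_1-\tau g_2)$ of an opposite regulus are quadratic in $\tau$, so they span at most three dimensions. Hence $\mathcal F_i$ is a pencil $(z_i,H_i)$. The space $W_i=z_i\wedge H_i$ has dimension two and is annihilated by the four functionals, so it is their common kernel. In particular $\lambda_0\in W_i$, and there is $\lambda_i\in W_i$ with $\omega_i(\lambda_i)\ne0$.

Applying the $\omega_i$ shows that $\lambda_0,\dots,\lambda_5$ are independent, so they form a basis. Any two elements of $W_i$ have wedge product zero. Thus $\lambda_0\wedge\lambda=0$ for every $\lambda\in\Lambda^2\mathbb R^4$. This forces $\lambda_0=0$, a contradiction.

*Sharpness of (a).* By Proposition 3.4(b), there are four pairwise skew axes that meet one usable line. We can choose the fourth outside the regulus of the first three, because a regulus has at most one line through any point. Any three of the axes are possible by Proposition 3.4(c).

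The four axes are not transversals of a regulus, by the choice of the fourth. They are not transversals of a pencil either, because among any three such transversals two meet. So they are impossible.

*Sharpness of (b).* Consider
$$m_1=\frac{TP}{FP},\quad m_2=\frac{TP+FN}{FN+FP},\quad m_3=\frac{FN-FP}{TP+TN},\quad m_4=\frac{FN-FP}{FN+FP+TN}.$$
The first two axes pass through $z=(0,0,0,1)$, and the last two lie in $H=\{FN=FP\}$. The pencil $(z,H)$ contains the usable line $TP=FN=FP$, and $d_0,d_1\notin H$. So the four measures are possible. Table 2 shows that none follows from the other three. ∎

*Table 2. Pairs of unnormalised matrices $(TP,FN,FP,TN)$, with different base rates, that violate exactly one of $m_1,\dots,m_4$.*

| Violated | First group | Second group |
|---|---|---|
| $m_1$ | $(3,3,1,3)$ | $(5,4,2,1)$ |
| $m_2$ | $(2,2,1,3)$ | $(4,3,2,1)$ |
| $m_3$ | $(1,2,1,3)$ | $(2,3,2,1)$ |
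| $m_4$ | $(1,2,1,2)$ | $(2,3,2,1)$ |

### 3.5 Integration of the results

A possible set is *maximal* if no larger set of ratio measures is possible.

**Theorem 1.** *For every number $k\ge2$ of groups, the maximal sets of ratio measures are exactly the sets $N(\mathcal F)$, where $\mathcal F$ is*

*(a) a good pencil whose vertex misses $\Delta$, or*

*(b) a good regulus with $|N(\mathcal F)|\ge3$.*

*In both cases the transversals of $N(\mathcal F)$ are exactly the lines of $\mathcal F$, so different families give different sets. Every possible set is contained in a maximal one.*

*Proof.* We first find the transversals of $N(\mathcal F)$. In case (b) they form $\mathcal F$ by (G2).

In case (a), let $\mathcal F=(z,H)$. Every point $w$ of $H$ is avoided by some axis in $H$: intersect $H$ with a coordinate plane that does not contain $w$. A line not contained in $H$ meets $H$ in only one point, so every transversal lies in $H$. Since $z$ misses $\Delta$, it lies in a plane $G$ that misses $\Delta$, and $G\ne H$. A line of $G$ through $z$, other than $G\cap H$, is an axis that meets $H$ only in $z$. So every transversal also passes through $z$.

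Next we prove maximality. Let $S\supseteq N(\mathcal F)$ be possible. By Proposition 3.3, $S\subseteq N(\mathcal F')$ for a good family $\mathcal F'$. The lines of $\mathcal F'$ are transversals of $N(\mathcal F)$, so $\mathcal F'\subseteq\mathcal F$. The uniqueness in (G1) and (G2) gives $\mathcal F'=\mathcal F$, and hence $S=N(\mathcal F)$.

It remains to show that every possible set $S$ lies in one of the listed sets. We know that $S\subseteq N(\mathcal F)$ for some good $\mathcal F$. If $\mathcal F$ is not listed, there are two cases.

If $\mathcal F$ is a regulus with $|N(\mathcal F)|\le2$, apply Proposition 3.4(c).

If $\mathcal F=(z,H)$ and $z$ meets $\Delta$, then no axis passes through $z$. So all axes of $S$ lie in $H$. Let $w$ be the point $H\cap A_0$, and choose a point $z'\neq w$ on the line $H\cap\{TP=0\}$. Joining $z'$ to a matrix of $H\cap\Delta$ outside the line through $z'$ and $w$ gives a usable line. So $(z',H)$ is of type (a), and $S\subseteq N((z',H))$. ∎

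When the base rates are not all equal, the two kinds read as follows. A pencil notion imposes one fixed linear equation on each group, and equalises one further ratio. A regulus notion requires $f_1=\theta g_1$ and $f_2=\theta g_2$ in each group, with a common $\theta$. So maximal fairness is never only a comparison between groups. It confines each group's own matrix to a fixed plane or quadric.

We now return to the twelve notions of [6]. Call a possible set *absolutely maximal* if it is maximal once the measures that it implies are added.

*Table 3. The twelve notions of [6].*

| Notion | Geometry | Absolutely maximal |
|---|---|---|
| DP, EOP, FPP | regulus $TP=\theta FN,\ FP=\theta TN$ | yes |
| EOP, FPP, OAE | regulus $TP=\theta FN,\ TN=\theta FP$ | yes |
| PP, PE, OAE | regulus $TP=\theta FP,\ TN=\theta FN$ | yes |
| EOP, PP, TE | axes through $(0,0,0,1)$ | no |
| FPP, PE, TE | axes through $(1,0,0,0)$ | no |
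| EOP, PE | axes through $(0,0,1,0)$ | no |
| FPP, PP | axes through $(0,1,0,0)$ | no |
| DP, PP | axes through $(0,1,0,-1)$ | no |
| DP, PE | axes through $(1,0,-1,0)$ | no |
| DP, OAE | axes through $(1,1,-1,-1)$ | no |
| OAE, TE | axes through $(1,0,0,-1)$ | no |
| DP, TE | two skew axes | no |

**Proposition 3.6.** *All twelve notions are possible in the sense of Definition 3.1. Exactly the first three in Table 3 are absolutely maximal.*

*Proof.* In each of the first three rows, the axes are the lines $M_0,M_{-1},M_\infty$ opposite to the listed regulus $\mathcal F$. The line with $\theta=2$ is usable. By (G2) the transversals of the three axes form $\mathcal F$. So the three measures imply the maximal set $N(\mathcal F)$.

The next eight rows are possible by Proposition 3.4(a). The last is possible by Proposition 3.4(c), using the line through $(4,2,1,3)$ and $(3,4,2,1)$.

Let $S$ be one of these nine, and let $N(\mathcal F)\supseteq S$ be maximal. A transversal of $S$ passes through every $u\in\Delta$. To find it, join $u$ to the common point of the axes or, in the last row, intersect the two planes spanned by $u$ and an axis. Choose $u$ outside the plane or quadric covered by $\mathcal F$. Together with a second matrix on its transversal, $u$ forms a solution of $S$ that is not a solution of $N(\mathcal F)$. So $S$ can be extended by a measure that it does not imply. ∎

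The three survivors are the three triples that [6] found to be invariant under swapping the class labels. The third was analysed numerically there. Its solutions with unequal base rates are those in which positive and negative predictive value have one common value in all groups. For an example of a strengthening, EOP, PP and TE can be combined with parity of the mean signed error $FN-FP$. The pencil is the one in the proof of Proposition 3.5.

Maximal sets cannot be strengthened by leaving the class of ratio measures either. The next result covers balanced accuracy, the odds ratio, Cohen's kappa, the G-mean and Matthews correlation.

**Proposition 3.7.** *Let $N(\mathcal F)$ be maximal. Let $\Phi$ be continuous on $\Delta$, and let $\Phi^r=P/Q$ be a rational statistic for some integer $r\ge1$. If $N(\mathcal F)$ together with parity of $\Phi$ is possible, then $N(\mathcal F)$ implies parity of $\Phi$.*

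*Proof.* With $u(\theta,p)$ as in (1), put
$$E(\theta,p,p')=P(u(\theta,p))\,Q(u(\theta,p'))-P(u(\theta,p'))\,Q(u(\theta,p)).$$
A path of solutions whose first two base rates are $p\ne p'$ visits infinitely many lines of $\mathcal F$. So the rational function $E(\cdot,p,p')$ vanishes identically. This holds on a set of base rates of positive measure, and $E$ is polynomial in $(p,p')$. Hence $E\equiv0$.

Thus $\Phi^r$ is constant on the segment $L\cap\Delta$ for all but finitely many $L\in\mathcal F$, and by continuity for all of them. Being continuous, $\Phi$ is also constant on these segments. Any two distinct matrices of a solution lie on one of them. ∎

## 4 Maximal Combinations of Performance Scores

We now make the theory explicit for the scores of the Tile [16]:
$$R_{s,t}=\frac{s\,TP+(1-s)\,TN}{s\,TP+(1-s)\,TN+t\,FN+(1-t)\,FP},\qquad (s,t)\in[0,1]^2 .$$
The corners are recall $(1,1)$, precision $(1,0)$, specificity $(0,0)$ and negative predictive value $(0,1)$. Accuracy is the centre, and $F_\beta$ is the point $(1,\beta^2/(1+\beta^2))$. Parity of $R_{s,t}$ is a ratio measure, so a set of scores is a set $T\subseteq[0,1]^2$. Equalised odds [10] is the set $\{(0,0),(1,1)\}$.

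### 4.1 Which scores can be combined

Put $\sigma(s)=(s,1-s)^\top$. A *bilinear function* on the square has the form
$$b(s,t)=\sigma(s)^\top B\,\sigma(t),\qquad B=\begin{pmatrix}b_{11}&b_{10}\\ b_{01}&b_{00}\end{pmatrix},$$
so that $b_{ij}=b(i,j)$. We call $b$ *mixed* if the four numbers $b_{00},\ b_{11},\ -b_{01},\ -b_{10}$ include a positive one and a negative one.

**Theorem 2.** *A set $T$ of scores is possible if and only if some mixed bilinear function vanishes on $T$.*

*Proof.* For a matrix $u$, let $c_u=(TP,TN)^\top$ and $e_u=(FN,FP)^\top$. The determinant of Section 3.2 for $R_{s,t}$ equals $\sigma(s)^\top B(u,v)\,\sigma(t)$, where
$$B(u,v)=c_ue_v^\top-c_ve_u^\top. \tag{2}$$
If $c_u,c_v,e_u,e_v$ are non-zero, then $B(u,v)=0$ only when $u$ and $v$ are proportional. For any $B$, define
$$q_B(u)=(TN,\,-TP)\,B\begin{pmatrix}FP\\-FN\end{pmatrix}=b_{00}\,TP\,FN+b_{11}\,TN\,FP-b_{01}\,TP\,FP-b_{10}\,TN\,FN.$$

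Let $T$ be possible, take a solution with $u\ne v$, and put $B=B(u,v)\neq0$. Its bilinear function vanishes on $T$. By (2), $q_B(u)=0$. Since the cells of $u$ are positive, the function is mixed.

Conversely, let $b$ be mixed and vanish on $T$.

*Case 1: $B$ is invertible.* Put $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The lines
$$L_\theta=\{u: c_u=\theta BJe_u\},\qquad L_\infty=\{u:e_u=0\}$$
form a regulus with quadric $q_B=0$. For $u,v\in L_\theta$ with $\theta$ finite,
$$B(u,v)=\theta BJ\,(e_ue_v^\top-e_ve_u^\top).$$
The bracket is a multiple of $J$ and $J^2=-I$, so $B(u,v)$ is a multiple of $B$. On $L_\infty$ it is zero. Hence every line of the regulus is a transversal of $T$.

Each of the four monomials of $q_B$ is the only non-zero one at the midpoint of some edge of the simplex. Since $b$ is mixed, $q_B$ takes both signs on $\Delta$ and so vanishes somewhere in $\Delta$. Thus one line of the regulus meets $\Delta$, and so do all nearby lines. As $L_\infty$ is skew to $A_0$, at most two lines of the regulus meet $A_0$. So the regulus is good, and $T$ is possible.

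*Case 2: $B$ is singular.* Then $b$ is the product of an affine function of $s$ and an affine function of $t$. Suppose that both have roots $s_0,t_0\in[0,1]$. The four numbers are then a common multiple of
$$s_0t_0,\quad (1-s_0)(1-t_0),\quad s_0(1-t_0),\quad (1-s_0)t_0,$$
so $b$ is not mixed. Hence $T$ lies in one segment $s=s_0$ or $t=t_0$. Its axes all pass through $(1-s_0,0,0,-s_0)$ in the first case, and through $(0,1-t_0,-t_0,0)$ in the second. Neither point is in $A_0$, so Proposition 3.4(a) applies. ∎

If a possible $T$ has at least three points and lies on no horizontal or vertical line, it falls under Case 1. It is then absolutely maximal, by (G2) and Theorem 1. Three further consequences illustrate the test.

- **Any three corners are impossible.** At most one of the four numbers is then non-zero. For recall, specificity and precision this is Chouldechova's theorem [5].
- **Any collinear set is possible.** For a non-zero affine function the four numbers sum to zero, so the function is mixed.
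- **Accuracy, $F_\beta$ of the positive class and $F_\gamma$ of the negative class are possible if and only if $\operatorname{sign}(\beta-1)=\operatorname{sign}(\gamma-1)$.** Here $\beta,\gamma>0$.

For the last statement, the two F-scores are $(1,t_1)$ and $(0,t_0)$, with $t_1=\beta^2/(1+\beta^2)$ and $t_0=1/(1+\gamma^2)$. The functions that vanish at both are
$$\alpha s(t-t_1)+\alpha'(1-s)(t-t_0),$$
and these are mixed exactly when $\alpha\alpha'>0$. A mixed one can vanish at the centre exactly when $t_1-\frac12$ and $\frac12-t_0$ have the same sign.

### 4.2 Which combinations can be attained on every data set

Possibility ignores how informative the features are. To account for this, start from a classifier with $TPR>FPR$ in every group. A *post-processing* relabels its outputs at random, with probabilities that depend on the output and the group. In each group it can reach exactly the ROC points in the parallelogram with vertices $(0,0)$, $(FPR,TPR)$, $(1,1)$ and $(1-FPR,1-TPR)$ [10].

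Call $T$ *always attainable* if, for any number of groups, any base rates in $(0,1)$ and any such classifier, some post-processing gives a solution of $T$ with $TPR>FPR$ in every group.

**Theorem 3.** *For a possible set $T$ of at least three scores, the following are equivalent.*

1. *$T$ is always attainable.*
2. *$T$ implies equalised odds.*
3. *$T$ lies on a curve $s(1-t)=\kappa\,t(1-s)$ with $\kappa>0$.*

These curves appear in [16] as the scores on which uninformative classifiers with a fixed prediction rate tie. The curve with $\kappa=1$ gives the notion EOP, FPP, OAE.

*Proof.* We begin with a uniqueness remark. The matrices $\sigma(s)\sigma(t)^\top$ of two distinct points are independent. A combination of them with non-zero coefficients has rank two, unless the points share a coordinate. So three points give dependent matrices only if they lie on one horizontal or vertical line. Hence, if $T$ lies on no such line, the non-zero bilinear function vanishing on $T$ is unique up to a scalar.

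(3)⇒(2). The curve is strictly increasing, so the remark applies. For every solution, the function with matrix $B(u,v)$ is therefore a multiple of $s(1-t)-\kappa t(1-s)$. It vanishes at $(0,0)$ and $(1,1)$.

(2)⇒(3). The set $T\cup\{(0,0),(1,1)\}$ is possible. By Theorem 2, a mixed function with $b_{00}=b_{11}=0$ vanishes on $T$. It has $b_{01}b_{10}<0$, which gives the curve.

(3)⇒(1). In every group, aim for $TPR=\theta/(1+\theta)$ and $FPR=1/(1+\kappa\theta)$. Then $TP=\theta FN$ and $TN=\kappa\theta FP$. For $(s,t)$ on the curve this gives
$$s\,TP+(1-s)TN=\theta\,\bigl(s+\kappa(1-s)\bigr)\,\bigl(t\,FN+(1-t)FP\bigr).$$
So $R_{s,t}$ is the same in all groups. At $\theta=\kappa^{-1/2}$ the target lies on the open diagonal of ROC space, which is interior to every group's parallelogram. For slightly larger $\theta$ the target is still reachable and has $TPR>FPR$.

(1)⇒(3). We first show that $T$ lies on no horizontal or vertical line.

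If $T$ lies on a vertical line, then by (2) it implies all scores on that line. So $\rho=FN/FP$ is common to all groups, and so is
$$K=\frac{s\,TP+(1-s)TN}{FP}=s\,\frac{TP}{FP}+(1-s)\rho\,\frac{TN}{FN}.$$
If $T$ lies on a horizontal line, the same holds for $\rho=TP/TN$ and
$$K=\frac{t\,FN+(1-t)FP}{TN}=t\,\frac{FN}{TN}+(1-t)\rho\,\frac{FP}{TP}.$$

Take three groups whose base rates $p$ have odds $o=p/(1-p)$ equal to $\frac14$, $1$ and $4$. Start from $TPR=\frac47$ and $FPR=\frac37$ in each. After any post-processing with positive cells, both $TP/FP$ and $FN/TN$ lie between $\frac34o$ and $\frac43o$. In either case, then, there are $x,y\ge0$, not both zero and common to all groups, such that
$$\tfrac34\,(xo+y/o)\le K\le\tfrac43\,(xo+y/o).$$
The middle group gives $K\le\frac43(x+y)$. Averaging the outer groups gives $K\ge\frac{51}{32}(x+y)$. This is a contradiction.

So the mixed function $b$ that vanishes on $T$ is unique up to a scalar. Let $B$ be its matrix. Fix two groups with base rates $p\ne p'$, and start from $TPR=\frac12+\varepsilon$ and $FPR=\frac12-\varepsilon$ in both. Every post-processing has $|TPR-FPR|\le2\varepsilon$.

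Let $\varepsilon\to0$ and pass to a convergent subsequence of solutions. The limits $u,v$ have base rates $p,p'$. They have $TPR=FPR$, say with values $a,a'\in[0,1]$. The matrix $B(u,v)$ is a multiple of $B$. It is non-zero, because $u\ne v$ and the vectors $c_u,c_v,e_u,e_v$ are non-zero. By (2), its diagonal entries are
$$pp'(a-a')\qquad\text{and}\qquad(1-p)(1-p')(a'-a).$$
Hence
$$(1-p)(1-p')\,b_{11}+pp'\,b_{00}=0.$$
This holds for all $p\ne p'$, so $b_{00}=b_{11}=0$. As before, this gives the curve. ∎

## 5 Conclusion

We determined all maximal combinations of ratio measures for binary classification, with any number of groups. Each comes from a pencil or a regulus of lines, and each is implied by at most four measures. Of the twelve notions of Defrance and De Bie, the three label-symmetric triples are absolutely maximal. The other nine are maximal only because of the list.

Among performance scores, the combinations that are possible and those that can always be attained differ sharply. Every collinear set of scores is possible. But a possible set of three or more can always be attained only if it amounts to equalised odds together with one choice of $\kappa$. That choice fixes the trade-off between the two kinds of error.

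Our results concern exact parity and two classes. Proposition 3.7 shows that the usual nonlinear measures cannot strengthen a maximal set, but we have not classified the combinations that use such measures from the start. That classification, approximate parity and multi-class versions of Theorem 1 are left for future work.

## References

[1] J. Angwin, J. Larson, S. Mattu and L. Kirchner. Machine bias. *ProPublica*, 2016.

[2] A. Bell et al. The possibility of fairness: revisiting the impossibility theorem in practice. *FAccT*, 2023.

[3] M. Buyl, M. Defrance and T. De Bie. fairret: a framework for differentiable fairness regularization terms. *ICLR*, 2024.

[4] L. E. Celis, L. Huang, V. Keswani and N. K. Vishnoi. Classification with fairness constraints: a meta-algorithm with provable guarantees. arXiv:1806.06055, 2018.

[5] A. Chouldechova. Fair prediction with disparate impact: a study of bias in recidivism prediction instruments. *Big Data* 5 (2017), 153–163.

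[6] M. Defrance and T. De Bie. Maximal fairness. arXiv:2304.06057, 2023.

[7] M. Defrance and T. De Bie. Maximal combinations of fairness definitions. *Journal of Artificial Intelligence Research* 82 (2025), 1495–1579.

[8] S. E. Fienberg and J. P. Gilbert. The geometry of a two by two contingency table. *Journal of the American Statistical Association* 65 (1970), 694–701.

[9] P. A. Flach. The geometry of ROC space: understanding machine learning metrics through ROC isometrics. *ICML*, 2003.

[10] M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[11] K. Jiang and E. Dobriban. Fair classification by direct intervention on operating characteristics. arXiv:2509.25481, 2025.

[12] J. S. Kim, J. Chen and A. Talwalkar. FACT: a diagnostic for group fairness trade-offs. *ICML*, 2020.

[13] J. Kleinberg, S. Mullainathan and M. Raghavan. Inherent trade-offs in the fair determination of risk scores. *ITCS*, 2017.

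[14] N. Lambert, D. Pennock and Y. Shoham. Eliciting properties of probability distributions. *ACM Conference on Electronic Commerce*, 2008.

[15] T. Miconi. The impossibility of "fairness": a generalized impossibility result for decisions. arXiv:1707.01195, 2017.

[16] S. Piérard, A. Halin, A. Cioppa, A. Deliège and M. Van Droogenbroeck. The Tile: a 2D map of ranking scores for two-class classification. arXiv:2412.04309, 2024.

[17] H. Pottmann and J. Wallner. *Computational Line Geometry*. Springer, 2001.

[18] D. M. Smola and A. Smola. The Pokémon theorem: fairness criteria can't catch 'em all. arXiv:2605.09221, 2026.
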